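\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\HH}{\widetilde{\mathbf{P}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\EH}{\widetilde{\mathbf{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\SC}{\textsc{SetCover}}
\newcommand{\DS}{\textsc{DominatingSet}}

\title{Set Cover with Known Identifiers:\\ A Near-Tight Message Lower Bound for Logarithmic Approximation in Polynomially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"otte, Kolb, Scheideler, and Werthmann showed that an $O(\log\Delta)$-approximate set cover can be computed with $\tilde O(N\sqrt\Delta)$ messages in a network with $N$ nodes and maximum degree $\Delta$. Their algorithm needs no identifiers, and they asked whether known identifiers lower the cost. We show that for algorithms with polynomially many rounds, knowing the neighbors' identifiers saves at most a polylogarithmic factor.

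Let $\Delta\le N$ be sufficiently large and let $1\le\alpha\le\Delta/\log^3\Delta$. We prove that every $R$-round $KT_1$-\textsc{Congest} algorithm that $\alpha$-approximates \SC{} or \DS{} with probability $2/3$ sends $\Omega\bigl(N\sqrt{\Delta/\alpha}\,/\log(NR)\bigr)$ messages in expectation on some graph. The algorithm may compute arbitrary functions of identifiers, use shared randomness, and even send messages to non-neighbors. In particular, $O(\log N)$-approximation in polynomially many rounds has message complexity $\tilde\Theta(N^{3/2})$. Some limit on the number of rounds is known to be necessary.
\end{abstract}

\section{Introduction}

An instance of \SC{} consists of $n$ elements and $m$ sets, and the task is to select as few sets as possible that together contain all elements. In the distributed version, sets and elements are the $N=n+m$ nodes of a bipartite network in which each set is linked to its elements. The closely related \DS{} problem asks for few nodes of a network such that every node is selected or has a selected neighbor. Both problems can be approximated within $O(\log\Delta)$ in polylogarithmic time, where $\Delta$ is the maximum degree~\cite{JRS}. The classical algorithms send messages over every edge.

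G\"otte, Kolb, Scheideler, and Werthmann~\cite{GKSW} showed that far fewer messages suffice. Their algorithm runs in $O(\log^2\Delta)$ rounds, has expected ratio $O(\log\Delta)$, and sends $\tilde O(N\sqrt\Delta)$ messages with high probability.\footnote{The notations $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ suppress factors polylogarithmic in $N$.} It works in the $KT_0$ model, where nodes start without any information about their neighbors. Their lower bound concerns constant ratios in $KT_0$, so they left open whether the algorithm is optimal for its own ratio. They closed with a further question:
\[
(Q)\quad\textit{Do known identifiers reduce the message complexity of \SC{}?}
\]
The standard model for this question is $KT_1$, in which each node knows the identifiers of its neighbors. There is good reason to expect a positive answer. A spanning tree needs $\Omega(|E|)$ messages in $KT_0$, but only $\tilde O(N)$ in $KT_1$~\cite{KKT}. The saving comes from graph sketches~\cite{AGM}: both endpoints of an edge can compute the same hash of it, so unwanted edges cancel in sums.

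We show that the answer is negative for logarithmic approximation in polynomially many rounds. For all sufficiently large $\Delta\le N$ and all $1\le\alpha\le\Delta/\log^3\Delta$, an $R$-round algorithm that finds an $\alpha$-approximation with probability $2/3$ needs
\[
\Omega\left(\frac{N\sqrt{\Delta/\alpha}}{\log (NR)}\right)
\]
messages in expectation (Theorem~\ref{thm:main}). The same holds for \DS{}. Thus the algorithm of~\cite{GKSW} is message-optimal, up to polylogarithmic factors, among all polynomial-round algorithms with its ratio. This holds in $KT_1$, and hence also in $KT_0$. The dependence on $R$ cannot be dropped, since with exponentially many rounds every graph problem can be solved with $\tilde O(N)$ messages in $KT_1$~\cite{Rob,PPPR}. The proof also shows that simulating a single slot of the \textsc{Beeping} model costs $\Omega(N\sqrt\Delta/\log(NR))$ messages.

Two obstacles shape the proof. First, we cannot just split the nodes between two players, because two players can simulate the algorithm of~\cite{JRS} with $\tilde O(N)$ bits. Second, we cannot argue that the output has high entropy. For $\Delta=N$ and logarithmic $\alpha$, the solutions of our instances have only $\tilde O(\sqrt N)$ bits, which is about the communication of a single node.

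In our instance, a few \emph{planted} sets cover almost everything, and the algorithm has to find the rare elements that they miss. We show that the planted edges of a typical element can be removed without changing any message. As nodes may send hashes of their neighborhoods, each change must be compensated on other edges, whose endpoints must compensate in turn. We end this cascade in a small random \emph{core} of nodes. However, the core communicates enough to describe a whole solution, so we cannot simply grant it unlimited knowledge. We therefore give each element two planted edges, on two \emph{sides} with separate cores. The two cores then face a set disjointness problem whose size exceeds their communication.

Section~\ref{sec:prelim} proves a lemma on flipping bits. Section~\ref{sec:main} presents the instance and derives the results from an indistinguishability lemma, which we prove in Section~\ref{sec:key}.

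\subsection{Related Work}

The closest results are those of~\cite{GKSW} and of Dufoulon, Pai, Pandurangan, Pemmaraju, and Robinson~\cite{DPPPR}. The former derive an $\tilde\Omega(N^{3/2})$ bound for constant ratios in $KT_0$ from the query bounds of Indyk et al.~\cite{IMRVY}. Indyk et al.\ also show that checking a given cover takes many queries, and our instance is hard for a similar reason. Query bounds do not transfer to $KT_1$, where one message may depend on a whole neighborhood. Dufoulon et al.\ prove that $(5/4-\varepsilon)$-approximation of \DS{} needs $\Omega(N^2)$ messages in $KT_0$, and they extend their bounds for small constant ratios to time-bounded $KT_1$ algorithms. We know of no earlier superlinear bound for logarithmic ratios in $KT_1$. The number of awake rounds, a different measure of energy, is studied in~\cite{JPP}.

For $KT_1$, the lower bounds of Awerbuch et al.~\cite{AGPV} for broadcast and the quadratic bounds of Pai et al.~\cite{PPPR} for symmetry breaking assume comparison-based algorithms or very large identifiers. Hashing circumvents several such bounds~\cite{KKT,GP,PPPR,IKM}. Robinson~\cite{Rob} proves bounds for fast spanner algorithms without these assumptions.

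Edges known to both endpoints are also the main difficulty in lower bounds for distributed sketching. We take from Nelson and Yu~\cite{NY} and Assadi, Kol, and Oshman~\cite{AKO} the idea of paying for all messages of a small group of nodes. Lemma~\ref{lem:flip} is a variant of Razborov's corruption lemma for disjointness~\cite{Raz}, with an entropy proof in the spirit of~\cite{BM}. Conditioning on a prefix of one input and a suffix of the other is a standard direct-sum device~\cite{BBCR}. Our final step adapts the cut-and-paste argument of~\cite{BJKS}.

\section{Preliminaries}\label{sec:prelim}

All probability spaces are finite, and $z_+=\max\{z,0\}$. For a probability measure $P$ and a measure $Q$ of total mass at most one, let $\KL(P\|Q)=\E_P\ln(P/Q)\ge0$. This divergence obeys the chain rule and does not increase under taking marginals. For probability measures we also use Pinsker's inequality $2\,\mathrm{TV}(P,Q)^2\le\KL(P\|Q)$, where $\mathrm{TV}$ is the total variation distance, and the Donsker--Varadhan inequality
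\begin{equation}\label{eq:dv}
\E_P f\le\KL(P\|Q)+\ln\E_Q\exp(f).
\end{equation}
A \emph{subcube} of $\{0,1\}^W$ is obtained by fixing the values of some coordinates.

Call a random pair $(x,y)\in\{0,1\}^W\times\{0,1,*\}^W$ \emph{masked} if the pairs $(x_j,y_j)$ are independent and, for every $j$:
\begin{itemize}
\item $\Pr[y_j=*]\ge1/3$, and $x_j$ is a fair bit given $y_j=*$;
\item $x_j=y_j$ whenever $y_j\ne*$.
\end{itemize}
For $F\subseteq\{0,1\}^W$, let $g_F(y)$ be the fraction of completions of the stars of $y$ that lie in $F$. If $y_j\neq*$, let $y^j$ be $y$ with bit $j$ flipped. When $g_F(y)>0$, define the \emph{losses}
\[
\ell_j(F,y)=\left(1-\frac{g_F(y^j)}{g_F(y)}\right)_+
\qquad\text{and}\qquad
\Lambda(F,y)=\sum_{j:\,y_j\ne*}\ell_j(F,y)^2 .
\]
A small loss means that a flip of bit $j$ can be compensated on the starred coordinates.

\begin{lemma}\label{lem:flip}
For a masked pair, any $F$, and any $\theta\ge0$, we have $\Pr[x\in F,\ \Lambda(F,y)\ge\theta]\le\exp(-\theta/120)$.
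\end{lemma}
\begin{proof}
Let the event have probability $\exp(-\kappa)>0$. We work under the law conditioned on this event. Its divergence from the original law is $\kappa$, and given $y$, the vector $x$ is uniform among the completions of $y$ in $F$. Order $W$ and put
\[
h_j(a)=g_F(x_{<j},a,y_{>j}),\qquad m_j=\bigl(1-h_j(1-x_j)/h_j(x_j)\bigr)_+ .
\]
Fix $y$ with $y_j\ne*$. The law of $x_{<j}$ is proportional to $h_j(y_j)$. Summing over the completions of $y_{<j}$ gives
\[
\E[m_j\mid y]=\frac{\sum\bigl(h_j(y_j)-h_j(1-y_j)\bigr)_+}{\sum h_j(y_j)}\ge\ell_j(F,y).
\]
By Jensen's inequality, $\theta\le\sum_j\E m_j^2$.

Next fix $y$ with $y_j=*$, and fix $x_{<j}$. The law of $x_j$ is proportional to $h_j$. If its likelier value has probability $\gamma$, then the conditional mean of $m_j^2$ is $(2\gamma-1)^2/\gamma$. By Pinsker's inequality, this is at most four times the divergence of $x_j$ from a fair bit. The chain rule yields
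\[
\sum_j\E\bigl[\one[y_j=*]\,m_j^2\bigr]\le4\kappa .
\]

Finally, reveal $x$ and then $y$ in decreasing order, and let $\rho_j=\Pr[y_j=*\mid x,y_{>j}]$. Under the original law this probability is at least $1/6$. A step with $\rho_j<1/12$ therefore has divergence at least $1/72$, so the expected number of such steps is at most $72\kappa$. In all other steps $m_j^2\le12\rho_jm_j^2$. Since $m_j\le1$ is determined by $(x,y_{>j})$, we get $\theta\le72\kappa+12\cdot4\kappa=120\kappa$.
\end{proof}

In our applications $F$ depends on the input, but it has a short description.

\begin{lemma}\label{lem:family}
Let $(x,y)$ be masked, and let $(F_\lambda)$ be a family of sets whose indices have costs $|\lambda|$ with $\sum_\lambda\exp(-|\lambda|)\le1$. There is a function $T=T(x,y)\ge0$ with $\E\exp(T)\le3$ such that
\[
\Lambda(F_\lambda,y)\le240\,(|\lambda|+T)\qquad\text{for all $\lambda$ with $x\in F_\lambda$.}
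\]
\end{lemma}
\begin{proof}
Integrating the tail bound of Lemma~\ref{lem:flip} gives $\E[\one[x\in F]\exp(\Lambda(F,y)/240)]\le2$ for every $F$. Take
\[
T=\ln\Bigl(1+\sum_{\lambda:\,x\in F_\lambda}\exp\bigl(\Lambda(F_\lambda,y)/240-|\lambda|\bigr)\Bigr).\qedhere
\]
\end{proof}

\section{A Lower Bound for \SC{} in the $KT_1$ Model}\label{sec:main}

We prove the bound in the following model, which contains $KT_1$-\textsc{Congest}.
\begin{enumerate}
\item The nodes have identifiers $1,\dots,N$. A node $v$ knows $N$, the degree bound $\Delta$, its identifier, whether it is a set or an element, and the set $\Gamma(v)$ of its neighbors' identifiers. All nodes share a random string.
\item In each synchronous round, a node may send a message of $O(\log N)$ bits to each other node, adjacent or not. Local computation is unrestricted.
\item All nodes start together. After $R$ rounds, each node outputs one bit that says whether it is selected.
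\end{enumerate}

\begin{theorem}\label{thm:main}
There are constants $c,\Delta_0>0$ such that the following holds for $\Delta_0\le\Delta\le N$ and $1\le\alpha\le\Delta/\log^3\Delta$. Suppose that on every connected instance with $N$ nodes and degrees at most $\Delta$, an $R$-round algorithm outputs an $\alpha$-approximate set cover with probability at least $2/3$. Then on some such instance its expected number of messages is at least
\[
c\cdot\frac{N\sqrt{\Delta/\alpha}}{\log(NR)} .
\]
\end{theorem}

Let $\eta>0$ be a small constant, and choose $\Delta_0$ large in terms of $\eta$. In estimates such as $O(\eta)$, the hidden constants are absolute. Put
\[
t=\lfloor\Delta/8\rfloor,\qquad K=\lfloor N/(4t+1)\rfloor,\qquad d_2=\eta\sqrt{t/\alpha},\qquad d_1=\eta d_2 .
\]
Then $tK\ge N/10$, and $d_1/\log t\to\infty$ as $\Delta\to\infty$. In particular, we may assume $d_1\ge12\eta^{-5}$.

The instance consists of $K$ independent \emph{blocks}. A block has a group $U$ of $t$ elements and two groups $S_1,S_2$ of $t$ sets each. Identifiers are fixed in advance, and the following choices are made independently for $i\in\{1,2\}$.
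\begin{enumerate}
\item Each set of $S_i$ is \emph{planted} with probability $d_i/t$ and \emph{ordinary} otherwise. Let $X_i$ consist of the planted sets of $S_i$.
\item Each element of $U$ is \emph{real}, a \emph{$1$-dummy}, or a \emph{$2$-dummy}, with probability $1/3$ each.
\item Each set of $S_i$ contains each $i$-dummy with probability $1/2$.
\item For each real element $e$, each ordinary set of $S_i$ becomes a \emph{candidate} of $e$ with probability $d_i/t$. Let $H_i(e)$ consist of these candidates. Each candidate contains $e$ with probability $1/2$.
\item Each real element $e$ draws a uniform set $s_i(e)\in X_i$. It also draws one pair of bits $b(e)=b_1(e)b_2(e)$ from the distribution
\[
p(00)=d_2/t,\qquad p(01)=p(10)=p(11)=(1-d_2/t)/3\ge1/4 .
\]
The set $s_i(e)$ contains $e$ if and only if $b_i(e)=1$. If $X_i$ is empty, this bit controls no edge. We call $e$ \emph{exposed} if $b(e)=00$.
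\end{enumerate}
We add some nodes with fixed neighborhoods. Each element of $U$ gets a \emph{private} set that contains it. Each block gets a \emph{hub} element that lies in all sets of the block, and also in one private set of the preceding block if there is one. The at most $4t$ remaining nodes are sets that contain only the first hub. The graph is always connected, and its degrees are at most $7t+1\le\Delta$. We tell each set whether it is planted, which can only help the algorithm.

The \emph{transcript} $\pi$ records all messages and outputs. The \emph{local transcript} $\pi_v$ consists of the output of $v$ and the messages that $v$ sends or receives, each with its round, endpoints, and content. Give a local transcript $\tau$ with $k$ messages the cost $|\tau|=2+kL$. Here $L=O(\log(NR))$ is chosen so that $\exp(L)$ is at least twice the number of possible message records. Then
\begin{equation}\label{eq:kraft}
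\sum_\tau\exp(-|\tau|)\le 2\exp(-2)\sum_{k\ge0}2^{-k}\le1 .
\end{equation}
A block is \emph{quiet} if $\E\sum_{v\in U\cup S_1\cup S_2}|\pi_v|\le\eta^4d_1t$. The expectation is over the instance and the random string.

\subsection{Analysis}

The following lemma says that the transcript of a quiet block does not reveal which elements are exposed.

\begin{lemma}\label{lem:key}
Fix a quiet block and choose $e\in U$ uniformly. Let $\PP_b$ denote probability conditioned on $e$ being real with $b(e)=b$. The laws of $(e,H_1(e),H_2(e),\pi)$ under $\PP_{00},\PP_{01},\PP_{10},\PP_{11}$ have pairwise total variation distance $O(\eta^{1/4})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the expected number of messages is at most $M=\eta^5d_1tK/(4L)$. For fixed $\eta$, this is at least a constant times $N\sqrt{\Delta/\alpha}/\log(NR)$, so it suffices to reach a contradiction. The expected costs of all blocks sum to at most $6tK+2LM\le\eta^5d_1tK$. Hence at most $\eta K$ blocks are not quiet.

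Choose $e$ uniformly from the groups $U$ of all blocks. Conditioning on its type and its bits leaves its block uniform. So the conclusion of Lemma~\ref{lem:key} also holds for this choice of $e$.

We need one fact about such conditioning. Suppose that the number $Z$ of elements with some property is binomial. For any event $B$ determined by the instance and the random string,
\begin{equation}\label{eq:bias}
\bigl|\Pr[B\mid e\text{ has the property}]-\Pr[B]\bigr|=\frac{|\E[\one_B(Z-\E Z)]|}{\E Z}\le(\E Z)^{-1/2}.
\end{equation}

Call a block \emph{regular} if the following hold for both $i$:
\begin{itemize}
\item $d_i/2\le|X_i|\le2d_i$, and $X_i$ covers all $i$-dummies;
\item each set is a candidate of at most $d_2$ elements;
\item at most $d_2$ elements are exposed.
\end{itemize}
Since $d_1/\log t$ is large, Chernoff and union bounds show that a block is regular with probability at least $1-t^{-2}$. Thus, with probability at least $1-1/t$, at most $K/t$ blocks are irregular. In regular blocks, select the planted sets and the private sets of exposed elements. In irregular blocks, select all private sets. This cover has size at most $K(5d_2+1)\le6Kd_2$.

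The output $\mathcal C$ therefore has size at most $6\alpha Kd_2$ with probability at least $2/3-1/t$. For a real element $e$, let $\Gamma^+(e)$ consist of $e$, its private set, and its candidates. In a regular block, each node lies in $\Gamma^+(e)$ for at most $d_2$ elements $e$. An output of the above size thus meets $\Gamma^+(e)$ for at most $6\alpha Kd_2^2=6\eta^2tK$ real elements of regular blocks. Together with~\eqref{eq:bias}, this gives
\[
\Pr[\mathcal C\cap\Gamma^+(e)=\emptyset\mid e\text{ is real}]\ge2/3-O(\eta).
\]
The event is determined by $(e,H_1(e),H_2(e),\pi)$. By Lemma~\ref{lem:key},
\[
\Pr[\mathcal C\cap\Gamma^+(e)=\emptyset\mid e\text{ is exposed}]\ge2/3-O(\eta^{1/4}).
\]
All neighbors of an exposed element lie in $\Gamma^+(e)$, so in this event $\mathcal C$ is not a cover. The number of exposed elements is binomial with mean $Kd_2/3$. By~\eqref{eq:bias}, the output fails to be a cover with probability at least $2/3-O(\eta^{1/4})$. For small $\eta$ this exceeds $1/3$, a contradiction.
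\end{proof}

\subsection{Extension to \DS{} and \textsc{Beeping}}

\begin{corollary}
Theorem~\ref{thm:main} also holds for \DS{}, even on bipartite graphs.
\end{corollary}
\begin{proof}
Adding the hubs to the cover above gives a dominating set of size at most $K(5d_2+2)\le6Kd_2$. An output that avoids $\Gamma^+(e)$ does not dominate an exposed element $e$. The rest of the proof is unchanged.
\end{proof}

To \emph{simulate a slot} of the \textsc{Beeping} model, each node is told whether it beeps, and each silent node must output whether some neighbor beeps.

\begin{corollary}
Let $\Delta_0\le\Delta\le N$. An $R$-round algorithm that simulates a slot with probability $2/3$ on all connected $N$-node graphs with degrees at most $\Delta$ sends $\Omega(N\sqrt\Delta/\log(NR))$ messages in expectation on some input.
\end{corollary}
\begin{proof}
Take $\alpha=1$ and let the planted sets beep. By~\eqref{eq:bias}, the element $e$ outputs $1$ with probability at least $2/3-O(\eta)$ given $b(e)=11$, and at most $1/3+O(\eta)$ given $b(e)=00$. With at most $M$ expected messages, this contradicts Lemma~\ref{lem:key} as before.
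\end{proof}

\section{Exposed Elements Cannot Be Recognized}\label{sec:key}

We now prove Lemma~\ref{lem:key}. Fix a quiet block. Its \emph{side $i$} consists of $S_i$ and the $i$-dummies. Apart from nodes with fixed neighborhoods, only real elements have neighbors on both sides.

\subsection{The Core}

Put each ordinary set and each dummy of side $i$ into the \emph{core} independently with probability $d_i/t$. The core exists only in the analysis, so the execution does not depend on it. Therefore
\begin{equation}\label{eq:q}
q:=\E\sum_{v\in\mathrm{core}}|\pi_v|\le\frac{d_2}{t}\cdot\eta^4d_1t\le\eta^2t .
\end{equation}
We split the random choices into three parts.
\begin{itemize}
\item The \emph{background} $\xi$ contains the random string, all other blocks, all types, the core, and all $H_i(e)$ and $s_i(e)$. It also contains the edges between ordinary sets and dummies that are both outside the core. (We identify the random string with the deterministic algorithm it selects, so it takes finitely many values.)
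\item For a real element $e$, the vector $u_i(e)$ consists of $b_i(e)$ and the edge indicators between $e$ and $H_i(e)$. For $J\subseteq U$, we write $u_i(J)$ for these vectors over all real $e\in J$, and $u_i=u_i(U)$.
\item The vector $\sigma_i$ consists of the remaining edge indicators between $S_i$ and the $i$-dummies.
\end{itemize}
Given $\xi$, the pairs $b(e)$ have law $p$, all other bits are fair, and all these choices are independent.

Let $F_v(\tau)$ be the set of neighborhoods on which $v$, when fed the incoming messages of $\tau$, produces exactly the outgoing messages and the output of $\tau$. We define the algorithm arbitrarily in situations that cannot occur. Besides $\tau$, this set depends only on the random string and on whether $v$ is planted. By induction over rounds, the joint law is
\begin{equation}\label{eq:P}
\PP(\xi,u,\sigma,\pi)=\PP(\xi,u,\sigma)\prod_v\one[\Gamma(v)\in F_v(\pi_v)].
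\end{equation}
We compare it with a measure in which the core ignores its input:
\begin{equation}\label{eq:Q}
\QQ(\xi,u,\sigma,\pi)=\PP(\xi,u,\sigma)\prod_{v\notin\mathrm{core}}\one[\Gamma(v)\in F_v(\pi_v)]\prod_{v\in\mathrm{core}}\exp(-|\pi_v|).
\end{equation}
Given $(\xi,u,\sigma)$ and the local transcripts of the core, at most one $\pi$ satisfies the remaining constraints. With~\eqref{eq:kraft}, we obtain
\begin{equation}\label{eq:PQ}
\sum_\pi\QQ(\xi,u,\sigma,\pi)\le\PP(\xi,u,\sigma)\qquad\text{and}\qquad\KL(\PP\|\QQ)=q .
\end{equation}

Independently choose a uniform order $\prec$ on $U$ and a uniform $e\in U$. Put $J_1=\{e':e'\preceq e\}$ and $J_2=\{e':e'\succeq e\}$. When $e$ is real, write $a_i=u_i(e)$ and $b=b(e)$, and define the \emph{context}
\[
\D=\bigl(e,\ J_1,\ \xi,\ \pi,\ u_1(J_1\setminus\{e\}),\ u_2(J_2\setminus\{e\})\bigr).
\]
Let $G(a_1,a_2)$ be the indicator of $\Gamma(e)\in F_e(\pi_e)$. For every other real element, the context fixes one of its two vectors, so that element no longer couples the two sides. Summing~\eqref{eq:P} and~\eqref{eq:Q} therefore gives
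\begin{equation}\label{eq:factor}
\begin{aligned}
\PP(\D,a_1,a_2)&=w(\D)\,p(b)\,G(a_1,a_2)\,f_1(a_1)\,f_2(a_2),\\
\QQ(\D,a_1,a_2)&=w(\D)\,p(b)\,G(a_1,a_2)\,\psi_1(a_1)\,\psi_2(a_2).
\end{aligned}
\end{equation}
Here $w(\D)$ collects the factors that depend only on $\D$. The function $f_i$ is a sum over $\sigma_i$ and $u_i(U\setminus J_i)$. Each term is the product of the factors in~\eqref{eq:P} of the nodes of side $i$, and of $p(b(e'))\one[\Gamma(e')\in F_{e'}(\pi_{e'})]$ over all real $e'\notin J_i$. The function $\psi_i$ is defined in the same way from~\eqref{eq:Q}. Both depend on $\D$, and $f_i>0$ implies $\psi_i>0$. Put $\varphi_i=f_i/\psi_i$, with $0/0=0$.

\begin{lemma}\label{lem:delta}
Let $\delta_i$ be the total variation distance between the laws of $a_i$ given $(\D,a_{3-i})$ under $\PP$ and under $\QQ$. Then $\E[\delta_i\mid e\text{ is real}]=O(\eta)$.
\end{lemma}
\begin{proof}
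Fix $\prec$. Reveal $(\xi,\pi,u_{3-i})$ and then the vectors $u_i(e)$, in increasing order if $i=1$ and in decreasing order if $i=2$. At the step for $e$, the two conditional laws are proportional to $pGf_i$ and $pG\psi_i$, because the values $u_{3-i}(J_i\setminus\{e\})$ occur in none of these factors. By~\eqref{eq:factor}, these are the laws in the statement. By the chain rule, their expected divergences sum to at most $q$. For a uniform $e$ conditioned on being real, the expected divergence is thus at most $3q/t\le3\eta^2$. Apply Pinsker's and Jensen's inequalities.
\end{proof}

\subsection{Freezing}

We next show that under $\QQ$, the whole of side $i$ acts on $a_i$ only by fixing a random set of its coordinates. Fix $i$. We assign a \emph{window} $W_v$ of potential neighbors to the nodes of four classes. Each window has fixed and starred coordinates.
\begin{center}
\begin{tabular}{llll}
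\toprule
&node $v$&fixed coordinates&starred coordinates\\
\midrule
(a)&ordinary $r\in S_i$, not in the core&real $e$ with $r\in H_i(e)$&$i$-dummies in the core\\
(b)&$i$-dummy, not in the core&$X_i$&sets of $S_i$ in the core\\
(c)&planted $s\in X_i$&all real elements&all $i$-dummies\\
(d)&real $e$ with $b_i(e)=0$&$X_i$&$H_i(e)$\\
\bottomrule
\end{tabular}
\end{center}
Let $x_v\in\{0,1\}^{W_v}$ record the edges of $v$, and let $y_v$ be $x_v$ with $*$ in the starred coordinates. We view $F_v(\tau)$ as a subset of $\{0,1\}^{W_v}$ by leaving the edges of $v$ outside its window unchanged. In each class, $\E\sum_v|W_v|\le2d_it$.

\begin{lemma}\label{lem:masked}
Under $\PP$, condition on the random string, on $v$ belonging to a given class, on $W_v$, and on the edges of $v$ outside $W_v$. In class (c), condition also on $X_i$. In class (d), condition also on $H_{3-i}(v)$, $s_{3-i}(v)$, and $u_{3-i}(v)$. Then $(x_v,y_v)$ is masked.
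\end{lemma}
\begin{proof}
Consider, for each potential neighbor of $v$, its type, its membership in the core, its candidate relation with $v$, and its edge to $v$. Before we condition on the window and the outside edges, these data are independent across the potential neighbors in $U$ (classes (a) and (c)) or in $S_i$ (classes (b) and (d)). That conditioning restricts each neighbor separately, so independence persists. A coordinate is starred with probability $1/2$ in (a) and (c), and $(1-d_i/t)/(2-d_i/t)\ge1/3$ in (b) and (d). Starred edges are fair bits.
\end{proof}

Given a state $(\xi,u,\sigma,\pi)$ in the support of $\QQ$, we run the following experiment with independent coins.
\begin{enumerate}
\item Each node $v$ of class (a) or (b) \emph{freezes} each pair $\{v,j\}$, where $j$ is a fixed coordinate, with probability $\ell_j(F_v(\pi_v),y_v)$.
\item For $s\in X_i$, let $C_s\subseteq\{0,1\}^{W_s}$ be the subcube in which the pairs frozen by dummies keep their current values. For real $e$ put
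\[
\ell_{s,e}=\ell_e\bigl(F_s(\pi_s)\cap C_s,\ y_s\bigr).
\]
Freeze $b_i(e)$ with probability $\ell_{s_i(e),e}$, or with probability one if $X_i=\emptyset$.
\end{enumerate}
For a real element $e$, let $\omega_i$ be the subcube of possible vectors $a_i$ in which all frozen coordinates keep their current values.

\begin{lemma}\label{lem:freeze}
There are weights $c_i(\omega)\ge0$, depending on $\D$ but not on $s_{3-i}(e)$, such that
\begin{equation}\label{eq:kernel}
\QQ\bigl(\omega_i=\omega\mid\xi,\pi,u_{3-i},u_i(J_i)\bigr)=\frac{c_i(\omega)\,\one[a_i\in\omega]}{\psi_i(a_i)} .
\end{equation}
\end{lemma}
\begin{proof}
We use the following observation. Suppose that a bit $z$ has weight $h(z)$ and is frozen with probability $(1-h(1-z)/h(z))_+$. The outcome ``not frozen'' then has weight $\min\{h(0),h(1)\}$ for both values of $z$. The outcome ``frozen at $z_0$'' has weight $(h(z_0)-h(1-z_0))_+\one[z=z_0]$. In both cases, the weight is a constant times the indicator that $z$ agrees with the outcome.

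Multiply each term of the sum defining $\psi_i(a_i)$ by the probability of $\omega_i=\omega$. We must show that the result has the form $c_i(\omega)\one[a_i\in\omega]$. This form is preserved under addition. We may therefore fix $u_i(e')$ for all $e'\ne e$, and the dummy edges of all planted sets other than $s=s_i(e)$. The indicators of these other planted sets are now constant.

The starred edges of a node $v$ of class (a) or (b) lead to the core. They occur in no other indicator of~\eqref{eq:Q} and in no freezing probability. Summing over them replaces the indicator of $v$ by a multiple of $g_{F_v(\pi_v)}(y_v)$. For $v\in H_i(e)$, this factor depends only on the edge $\{v,e\}$. For a dummy $v$, it depends only on the edge $\{s,v\}$. For all other $v$ in these classes it is constant.

By the observation, the factors of the dummies times the probability of $C_s=C$ equal a constant times $\one[x_s\in C]$. Multiply by the indicator of $s$ and sum over its dummy edges. The result is a constant times $g_{F_s(\pi_s)\cap C}(y_s)$, which depends only on $b_i(e)$.

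For each $C$, the weight is now a product of functions of single coordinates of $a_i$. Each coordinate is frozen exactly as in the observation; candidates in the core have constant weight and are never frozen. Applying the observation to all coordinates and summing over $C$ gives the claim. If $X_i=\emptyset$, the factors involving $s$ are absent and $b_i(e)$ is always frozen, which gives the same form. No factor involves $s_{3-i}(e)$.
\end{proof}

\subsection{Switching}

Return to the true law $\PP$. Given $(\D,a_1,a_2)$, draw $\omega_1$ and $\omega_2$ independently with the probabilities on the right of~\eqref{eq:kernel}. We define a move that flips $b_i$ and preserves $\D$.

For a collection $A$ of vectors of side $i$, let $A_0$ and $A_1$ be its parts with $b_i=0$ and $b_i=1$. For each $j$, match the $j$-th vector of $A_0$ with the $j$-th vector of $A_1$ in lexicographic order, if both exist. The \emph{partner} of a vector is the vector matched to it, or $\bot$ if there is none.
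\begin{enumerate}
\item Let $a_1^*$ be the partner of $a_1$ in $A=\{a\in\omega_1:G(a,a_2)=1\}$. We write $a_1^*(a_2)$ when we vary $a_2$ and keep $\D$, $a_1$, and $\omega_1$ fixed.
\item Let $a_2^*$ be the partner of $a_2$ in $A=\{a\in\omega_2:G(a_1,a)=1,\ a_1^*(a)=a_1^*(a_2)\}$.
\end{enumerate}
\emph{Switch $i$} fails if $a_i^*=\bot$. Otherwise it succeeds with probability $\min\{1,\varphi_i(a_i^*)/\varphi_i(a_i)\}$ and replaces $a_i$ by $a_i^*$. Note that switch~2 preserves the partner $a_1^*$. We can afford this extra constraint because $d_1$ is much smaller than $d_2$.

\begin{lemma}\label{lem:sym}
Let $b$ and $b'$ differ only in position $i$. Switch $i$ is a probability-preserving bijection between its successful outcomes under $\PP_b$ and under $\PP_{b'}$.
\end{lemma}
\begin{proof}
The event defining $\PP_b$ has probability $p(b)/3$. By~\eqref{eq:factor} and~\eqref{eq:kernel}, a tuple $(\D,a_1,a_2,\omega_1,\omega_2)$ with bits $b$ has $\PP_b$-probability
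\[
3w(\D)\,G(a_1,a_2)\prod_{j=1}^2c_j(\omega_j)\,\varphi_j(a_j)\,\one[a_j\in\omega_j].
\]
Requiring success replaces $\varphi_i(a_i)$ by $\min\{\varphi_i(a_i),\varphi_i(a_i^*)\}$. The vectors $a_i$ and $a_i^*$ define the same collection $A$ and are each other's partners. The resulting expression is symmetric in them.
\end{proof}

It remains to show that switches usually succeed. When $b_i=0$, let $\beta=(1-|A_1|/|A_0|)_+$ be the unmatched fraction of $A_0$ in switch $i$. Put $\beta=0$ when $b_i=1$ or $e$ is not real.

\begin{lemma}\label{lem:balance}
For both switches, $\E\beta=O(\eta^{1/4})$.
\end{lemma}
\begin{proof}
Fix $i$ and $J\subseteq U$. For $e\in J$, let $\beta_e$ be the value of $\beta$ for this $e$ with $J_i=J$ and $J_{3-i}=(U\setminus J)\cup\{e\}$. We will show
\begin{equation}\label{eq:goal}
\sum_{e\in J}\E\beta_e=O(\sqrt\eta\,t).
\end{equation}
This suffices. Indeed, $|J_i|$ is uniform in $\{1,\dots,t\}$, and $e$ is uniform in $J_i$ given $J_i$. The case $|J_i|\le\eta^{1/4}t$ has probability at most $\eta^{1/4}$. In the other case,~\eqref{eq:goal} bounds the mean of $\beta$ by $O(\eta^{1/4})$.

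\medskip\noindent\emph{Step 1: a hybrid law.}
Draw $\zeta=(\xi,\pi,u_{3-i},u_i(J))$ from $\PP$, and draw the rest of the state from $\QQ$ given $\zeta$. Call this law $\HH$ and its expectation $\EH$. Run the freezing experiment for side $i$ on this state. If $i=2$, also draw $\omega_1$ for each real $e\in J$ according to~\eqref{eq:kernel}. By Lemma~\ref{lem:freeze}, the data that determine $\beta_e$ have their original law, so $\E\beta_e=\EH\beta_e$ for each $e\in J$.

Under $\HH$, the pair $(\xi,\pi)$ has its true law, and $\Gamma(v)\in F_v(\pi_v)$ holds for all $v$ outside the core. Moreover, $\KL(\HH\|\QQ)=\KL(\PP_\zeta\|\QQ_\zeta)\le q$, where subscripts denote marginals. By~\eqref{eq:PQ},
\begin{equation}\label{eq:hybrid}
\KL\bigl(\HH_{\xi,u,\sigma}\,\big\|\,\PP_{\xi,u,\sigma}\bigr)\le q .
\end{equation}

\medskip\noindent\emph{Step 2: families of constraints.}
We apply Lemma~\ref{lem:family} to each node, under the conditioning of Lemma~\ref{lem:masked}. The following families are determined by the data conditioned on.
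\begin{itemize}
\item In classes (a) and (b), use the sets $F_v(\tau)$ with costs $|\tau|$.
\item In classes (c) and (d), use the sets $F_v(\tau)\cap C$, where $C$ is any subcube of $\{0,1\}^{W_v}$. If $C$ fixes $k$ coordinates, the cost is $|\tau|+k\ln(1/\eta)+2\eta|W_v|$. These costs are admissible because $\sum_C\eta^{k}=(1+2\eta)^{|W_v|}$.
\item In class (d) with $i=2$, extend the index by a subcube $\omega_1$ and a possible value of $a_1^*$. Keep only those $x\in F_v(\tau)\cap C$ for which $a_1$ has this partner, computed from $\omega_1$ and $F_v(\tau)$ when $x$ describes the edges of $v$ to $S_2$. With $h=|H_1(v)|+1$, there are at most $3^h(2^h+1)$ extensions, so we add $3h$ to the cost.
\end{itemize}
Let $T_v$ be the function from Lemma~\ref{lem:family}, and put $T_v=0$ when $v$ is not in the class. Then $T_v$ is a function of $(\xi,u,\sigma)$ with $\E\exp(T_v)\le3$ under $\PP$.

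Within one class, the $T_v$ are independent under $\PP$ given $\xi$. In classes (a), (b), and (c), they depend on disjoint bits of $(u_i,\sigma_i)$. In class (d), $T_e$ depends only on $(u_1(e),u_2(e))$. Apply~\eqref{eq:dv} for each $\xi$, and average using~\eqref{eq:hybrid} and Jensen's inequality. In each class this gives
\begin{equation}\label{eq:T}
\EH\sum_vT_v\le q+t\ln3\le3t .
\end{equation}

\medskip\noindent\emph{Step 3: few pairs are frozen.}
The block is quiet and $d_1\ge\eta^{-4}$. In classes (a) and (b), Lemma~\ref{lem:family} and~\eqref{eq:T} therefore give
\[
\EH\sum_v\Lambda(F_v(\pi_v),y_v)\le240(\eta^4d_1t+3t)=O(\eta^4d_it).
\]
The windows have expected total size $O(d_it)$. By Cauchy--Schwarz, the expected number of pairs frozen in the first step of the experiment is $O(\eta^2d_it)$.

\medskip\noindent\emph{Step 4: the losses on planted edges are small.}
For $s\in X_i$, consider the set $F_s(\pi_s)\cap C_s$, whose losses are the $\ell_{s,e}$. For a real $e\in J$ with $b_i(e)=0$, consider the member $F'_e$ of its family given by $\pi_e$, by the subcube fixing its frozen candidate pairs, and, if $i=2$, by the actual $\omega_1$ and $a_1^*$. It contains $x_e$. Put $\ell'_{s,e}=\ell_s(F'_e,y_e)$ for $s\in X_i$, and $\ell'_{s,e}=0$ for all other real $e$.

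By Step~3, the expected total cost of these indices in either class is at most
\[
\eta^4d_1t+O(\eta^2d_it)\ln(1/\eta)+4\eta d_it+\one[i=2]\cdot3(d_1+1)t=O(\eta d_it).
\]
The last term is where we use $d_1=\eta d_2$. By Lemma~\ref{lem:family} and~\eqref{eq:T}, the squared losses have expected sum $O(\eta d_it)$. Another application of Cauchy--Schwarz gives
\begin{equation}\label{eq:losses}
\EH\sum_{s\in X_i}\ \sum_{e\text{ real}}(\ell_{s,e}+\ell'_{s,e})=O(\sqrt\eta\,d_it).
\end{equation}

\medskip\noindent\emph{Step 5: an absent planted edge has a uniform endpoint.}
Let $e\in J$ be real with $b_i(e)=0$, and let $X_i\neq\emptyset$. The bit $b_i(e)$ is frozen with probability $\ell_{s_i(e),e}$. If it is not frozen, then $A_0$ corresponds to the completions of $y_e$ in $F'_e$, and $A_1$ to the completions of $y_e^{s_i(e)}$ in $F'_e$. In that case $\beta_e=\ell'_{s_i(e),e}$. So the mean of $\beta_e$ over this last coin is at most $\ell_{s_i(e),e}+\ell'_{s_i(e),e}$.

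Since $b_i(e)=0$, changing $s_i(e)$ within $X_i$ changes neither the graph nor the weights~\eqref{eq:P} and~\eqref{eq:Q}. As $b_i(e)$ is part of $\zeta$, it does not change the marginals $\PP_\zeta$ and $\QQ_\zeta$ either, and hence not the weight under $\HH$. It also has no effect on the first freezing step, on the law of $\omega_1$ for $e$ when $i=2$, or on the numbers $\ell_{s,e}$ and $\ell'_{s,e}$ for $s\in X_i$. We may therefore average over $s_i(e)\in X_i$. By~\eqref{eq:losses},
\[
\sum_{e\in J}\EH\beta_e\le t\Pr\bigl[|X_i|<d_i/2\bigr]+\frac2{d_i}\cdot O(\sqrt\eta\,d_it)=O(\sqrt\eta\,t).
\]
This proves~\eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:success}
Switch~1 fails with probability $O(\eta^{1/4})$ under $\PP_{01}$. The same holds for switch~2 under $\PP_{10}$.
\end{lemma}
\begin{proof}
Consider switch $i$. Fix $\D$ and $a_{3-i}$ with $b_{3-i}=1$. If $i=2$, fix also $\omega_1$, which does not affect the conditional law of $a_2$. Let $P'$ and $Q'$ be the laws of $(a_i,\omega_i)$ obtained by drawing $a_i$ from its conditional law under $\PP$ and $\QQ$, respectively, and then $\omega_i$ from~\eqref{eq:kernel}. Their total variation distance is $\delta_i$, and $P'/Q'$ is proportional to $\varphi_i$.

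Since $p(01)=p(10)=p(11)$, the weight $Q'(a,\omega)$ is proportional to $G\cdot c_i(\omega)\one[a\in\omega]$. For fixed $\omega$, it is thus constant on each collection $A$. The $Q'$-probability that $b_i=0$ and $a_i^*=\bot$ is therefore $\E_{Q'}\beta$. Its $P'$-probability is at most $\E_{P'}\beta+2\delta_i$.

For a matched pair $a\in A_0$ and $a^*\in A_1$, the probability of drawing $(a,\omega)$ and then failing is
\[
\bigl(P'(a,\omega)-P'(a^*,\omega)\bigr)_+\le|P'(a,\omega)-Q'(a,\omega)|+|P'(a^*,\omega)-Q'(a^*,\omega)| .
\]
The matched pairs are disjoint, so these terms sum to at most $2\delta_i$.

Hence the probability that $b_i=0$ and the switch fails is at most $\E_{P'}\beta+4\delta_i$. Average this bound using Lemmas~\ref{lem:delta} and~\ref{lem:balance}. The events defining $\PP_{01}$ and $\PP_{10}$ have probability at least $1/12$, so conditioning on them costs only a constant factor.
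\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\varepsilon=O(\eta^{1/4})$ bound both failure probabilities in Lemma~\ref{lem:success}. We apply Lemma~\ref{lem:sym} three times.

First, switch~1 succeeds with probability at least $1-\varepsilon$ under $\PP_{01}$, and hence also under $\PP_{11}$. It preserves $\D$, so the laws of $\D$ under these two measures are within distance $\varepsilon$.

Second, switch~2 succeeds with probability at least $1-\varepsilon$ under $\PP_{10}$. It preserves $(\D,a_1,a_1^*)$, so the laws of this triple under $\PP_{10}$ and $\PP_{11}$ are within distance $\varepsilon$.

Third, this triple determines the success probability of switch~1. Switch~1 therefore succeeds with probability at least $1-2\varepsilon$ under $\PP_{10}$. It follows that the laws of $\D$ under $\PP_{10}$ and $\PP_{00}$ are within distance $2\varepsilon$.

All four laws of $\D$ are thus within distance $4\varepsilon$ of each other, and $\D$ determines $(e,H_1(e),H_2(e),\pi)$.
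\end{proof}

\section{Conclusion and Future Work}

For logarithmic approximation in polynomially many rounds, \SC{} has message complexity $\tilde\Theta(N\sqrt\Delta)$ whether or not nodes know their neighbors' identifiers. For ratios beyond polylogarithmic, and for simulating a \textsc{Beeping} slot, we have proved only lower bounds. A natural next case is $KT_2$, where nodes also know the neighborhoods of their neighbors. There a planted set can tell real elements from dummies without communication, so our argument does not apply.

\end{document}
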